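\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithmic}
\usepackage{fullpage}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbb{E}}

\begin{document}
\title{Weakly Submodular Functions Along a Random Chain}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Weakly submodular functions, now also called proportionally submodular, were introduced by Borodin, L\^e and Ye to cover both monotone submodular functions and max-sum dispersion. Their main theorem says that, for monotone functions in this class, local search under a matroid constraint of rank $s$ has approximation ratio at most $14.5$, with a bound that tends to $10.22$ as $s$ grows.

We give a short proof by averaging the function along one random chain of sets. The proof yields the ratio $8+6/(s^2-1)$, which is smaller for every $s\ge2$, and is tight both for $s=2$ and as $s\to\infty$. The same lemma also proves their theorem on the greedy algorithm for a cardinality constraint.
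\end{abstract}

{\bf keywords:} proportionally submodular functions, matroids, local search, greedy algorithms

\section{Introduction}

In search and summarization one often wants a set of results that is both valuable and diverse. Value is commonly modeled by a monotone submodular function, and diversity by a sum of metric distances, which is supermodular. Borodin, L\^e and Ye \cite{BLY} defined the \emph{weakly submodular} functions,\footnote{We keep the name used in \cite{BLY}. The class differs from the one defined by the submodularity ratio of Das and Kempe; see \cite{SY}.} a class that contains both kinds of objective and is closed under addition. Their main theorem bounds the approximation ratio of local search under a matroid constraint of rank $s$. The bound is $14.5$ for arbitrary $s$, is about $10.88$ for $s=6$, and tends to $10.22$. They also bound the ratio of the greedy algorithm under a cardinality constraint, by a quantity that numerically approaches $5.95$.

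In this paper we prove the main theorem by a much shorter argument, with the ratio $8+6/(s^2-1)\le10$. Let $S$ be a local optimum and $O$ a global one. We walk from $S\cap O$ through $S$ to $S\cup O$, adding one element at a time in a suitable random order. The expected value of the objective along this walk is a concave function of $k^3-k$, where $k$ is the size of the current set. Passing from $S$ to $S\cup O$ at most doubles the size, so it multiplies the value by at most about $8$.

Both algorithms go back to the work of Nemhauser, Wolsey and Fisher \cite{NWF,FNW} on monotone submodular functions, where the ratios are $\frac{e}{e-1}$ for greedy and $2$ for local search. After \cite{BLY}, the closest papers to ours are those of Santiago and Yoshida \cite{SY} and of Ghadiri, Santiago and Shepherd \cite{GSS}.

Section~\ref{sec:prelim} gives the definitions and the concavity lemma, and Section~\ref{sec:related} compares our argument with earlier ones. Sections~\ref{sec:card} and~\ref{sec:matroid} treat cardinality and matroid constraints. The whole proof of the main theorem consists of Lemma~\ref{lem:chain} and Section~\ref{sec:matroid}. Section~\ref{sec:examples} gives tight examples, and Section~\ref{sec:conclusion} lists open problems.

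\section{Preliminaries}
\label{sec:prelim}

Let $U$ be a finite universe. We write $X+u$ for $X\cup\{u\}$ and $X-u$ for $X\setminus\{u\}$. Throughout, $f$ is a real-valued function on the subsets of $U$ that is
\begin{itemize}
\item normalized: $f(\emptyset)=0$;
\item monotone: $f(X)\le f(Y)$ whenever $X\subseteq Y$, so that $f$ is non-negative;
\item weakly submodular: for all $X,Y\subseteq U$,
\begin{equation}\label{eq:ws}
|Y|f(X)+|X|f(Y)\ge|X\cap Y|f(X\cup Y)+|X\cup Y|f(X\cap Y).
\end{equation}
\end{itemize}

A \emph{chain} is a sequence of sets $X_m\subset X_{m+1}\subset\dots\subset X_n$ with $|X_k|=k$. For $m<k<n$, exactly two sets lie strictly between $X_{k-1}$ and $X_{k+1}$. One is $X_k$, and we denote the other by $X'_k$. It results from transposing two consecutive insertions. We call a random chain, with $m$ and $n$ fixed, \emph{stable} if
\[
\E f(X'_k)\le \E f(X_k)\qquad\text{for all } m<k<n.
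\]
For example, inserting given elements into a given set in uniformly random order produces a stable chain, since $X'_k$ and $X_k$ then have the same distribution.

Let $\varphi(k)=k^3-k$, and note that $\varphi(k+1)-\varphi(k)=3k(k+1)$.

\begin{lemma}\label{lem:chain}
Let $X_m\subset\dots\subset X_n$ be a stable random chain, and let $F_k=\E f(X_k)$. Fix $r\ge1$ with $m\le r<n$, and put $\lambda=\frac{F_{r+1}-F_r}{3r(r+1)}\ge0$. Then
\[
F_k\le F_r+\lambda\bigl(\varphi(k)-\varphi(r)\bigr)\qquad\text{for all } m\le k\le n.
\]
\end{lemma}

\begin{proof}
Let $d_k=F_{k+1}-F_k\ge0$. For $m<k<n$, stability and \eqref{eq:ws} give
\[
2kF_k\ \ge\ \E\bigl[kf(X_k)+kf(X'_k)\bigr]\ \ge\ (k-1)F_{k+1}+(k+1)F_{k-1},
\]
that is, $(k-1)d_k\le(k+1)d_{k-1}$. So $\frac{d_k}{3k(k+1)}$ is non-increasing over the indices $k\ge1$, and it equals $\lambda$ at $k=r$. Hence $d_k\le\lambda(\varphi(k+1)-\varphi(k))$ for $k\ge r$, and the reverse inequality holds for $k<r$ (for $k=0$ it reads $d_0\ge0$). Summing these inequalities upward or downward from $r$ proves the lemma.
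\end{proof}

\section{Related Work}
\label{sec:related}

The analysis of local search in \cite{BLY} pairs $S\setminus O$ with $O\setminus S$ by Brualdi's lemma and bounds $f(O)$ by $f(S\cup O)$. We keep these two standard steps. It then sums two families of inequalities with geometric weights, under two different extremal orderings of the pairs. A Chebyshev-type inequality links the two sums, and the resulting function of two variables is maximized by calculus. In our proof, one application of Lemma~\ref{lem:chain} replaces all of this.

Ghadiri, Santiago and Shepherd \cite{GSS} analyze local search for $\gamma$-meta-submodular functions, a class that for $\gamma=1$ contains the functions studied here. The idea of relying on \eqref{eq:ws} only for two sets that differ by one exchange is present in their definition. They separately bound the loss from deleting elements of $S$, the effect of an exchange, and the gain from adding elements of $O$, using smoothness of the multilinear extension. For $\gamma=1$ and large rank their proof gives a constant of about $113$, so it does not recover the theorem of \cite{BLY}. We know of no earlier bound below $10.22$ for general matroids.

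Santiago and Yoshida \cite[Example 1.3]{SY} show that disjoint sets $A$ and $B$ of sizes $a$ and $b$ satisfy
\[
\sum_{u\in B}\bigl(f(A+u)-f(A)\bigr)\ \ge\ \frac{3a(a+1)}{3a^2+3ab+b^2-1}\,\bigl(f(A\cup B)-f(A)\bigr).
\]
For monotone $f$ this is the case $r=m$, $k=n$ of Lemma~\ref{lem:chain} with a uniformly random order. They deduce a $0.197$-approximation, a ratio of about $5.08$, for a randomized greedy algorithm under a cardinality constraint. Section~\ref{sec:card} uses the same recurrence as they do and does not improve on their constant. We include it so that both theorems of \cite{BLY} are proved here.

Obtaining a concave sequence by averaging over subsets of each size is a classical device for submodular functions, familiar from Han's inequalities for entropy \cite{Han}. What we add is the observation that local optimality is exactly the stability condition at the middle of a suitably coupled chain. Deletions, exchanges and additions can then be handled together.

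\section{Maximization Subject to a Cardinality Constraint}
\label{sec:card}

Here we maximize $f(S)$ subject to $|S|\le p$, where $p\le|U|$. The following algorithm is optimal when $p=1$, so we assume $p\ge2$.

\medskip
\noindent{\sc Greedy Algorithm}
\begin{algorithmic}[1]
\STATE $S_0=\emptyset$
\FOR{$i=0,\dots,p-1$}
\STATE $S_{i+1}=S_i+u$, where $u\notin S_i$ maximizes $f(S_i+u)$
\ENDFOR
\STATE return $S_p$
\end{algorithmic}

\begin{theorem}\label{thm:greedy}
The greedy algorithm has approximation ratio at most $\bigl(1-\prod_{i=1}^{p-1}(1-1/w_i)\bigr)^{-1}$, where
\[
w_i=\frac{\varphi(i+p)-\varphi(i)}{3i(i+1)}=p\left(1+\frac{p-1}{i}+\frac{(p-1)(p-2)}{3i(i+1)}\right).
\]
This bound is less than $5.52$ for every $p$.
\end{theorem}

\begin{proof}
Let $O$ be optimal and let $1\le i<p$. We claim that
\[
f(O)-f(S_i)\le w_i\bigl(f(S_{i+1})-f(S_i)\bigr).
\]
This is clear if $O\subseteq S_i$. Otherwise insert the elements of $O\setminus S_i$ into $S_i$ in uniformly random order. The chain ends at $S_i\cup O$, which has size at most $i+p$ and value at least $f(O)$, and the greedy rule gives $F_{i+1}\le f(S_{i+1})$. So Lemma~\ref{lem:chain} with $r=i$ proves the claim. It follows that $f(O)-f(S_{i+1})\le(1-1/w_i)(f(O)-f(S_i))$, and iterating gives the first assertion.

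For the second, let $x_i=i/(p-1)\le1$. Then
\[
\frac{p}{w_i}\ \ge\ \frac{3x_i^2}{3x_i^2+3x_i+1}\ \ge\ \frac{16x_i-1}{35},
\]
because $105x^2-(16x-1)(3x^2+3x+1)=(1-x)\bigl(12x^2+(6x-1)^2\bigr)$. Since $\sum_i x_i=p/2$, we get $\sum_i1/w_i\ge\frac{7p+1}{35p}>\frac15$. The ratio is therefore at most $(1-e^{-1/5})^{-1}<5.52$.
\end{proof}

This also implies the bound of \cite[Theorem 5.1]{BLY} for each individual $p$. That bound telescopes to the same expression with $w_i$ replaced by $2i(1+1/i)^p-2i-p=p+2\sum_{j\ge2}\binom pj i^{1-j}$, which is at least $w_i$ already when the sum is cut off at $j=3$.

\section{Maximization Subject to an Arbitrary Matroid Constraint}
\label{sec:matroid}

Now we maximize $f$ over the independent sets of a matroid of rank $s$ on $U$. The algorithm is the one analyzed in \cite{BLY}. It is optimal when $s\le1$, since any two distinct bases then differ by one exchange.

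\medskip
\noindent{\sc Local Search Algorithm}
\begin{algorithmic}[1]
\STATE start from any basis $S$
\WHILE{some basis $S-b+c$, with $b\in S$ and $c\notin S$, has $f(S-b+c)>f(S)$}
\STATE $S=S-b+c$
\ENDWHILE
\STATE return $S$
\end{algorithmic}
\medskip

We need one classical fact about matroids, and we recall its standard proof.

\begin{lemma}[Brualdi \cite{Bru}]\label{lem:bru}
For any bases $S$ and $O$, there is a perfect matching between $S\setminus O$ and $O\setminus S$ such that $S-b+c$ is a basis for each matched pair $(b,c)$.
\end{lemma}

\begin{proof}
Given $C\subseteq O\setminus S$, let $B$ consist of those $b\in S\setminus O$ for which $S-b+c$ is a basis for some $c\in C$. For each $c\in C$, the unique circuit in $S+c$ lies in $(S\cap O)\cup B\cup\{c\}$. So $(S\cap O)\cup B$ spans the independent set $(S\cap O)\cup C$. Thus $|B|\ge|C|$, and Hall's theorem applies.
\end{proof}

\begin{theorem}\label{thm:main}
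For a matroid of rank $s\ge2$, the local search algorithm has approximation ratio at most
\[
8+\frac{6}{s^2-1}.
\]
This bound is at most $10$ for every $s$, is less than $8.18$ for $s=6$, and tends to $8$ as $s\to\infty$.
\end{theorem}

\begin{proof}
Let $S$ be the output and $O$ an optimal solution. By monotonicity we may take $O$ to be a basis, and we may assume that $t=|S\setminus O|\ge1$. Number the pairs of Lemma~\ref{lem:bru} as $(b_1,c_1),\dots,(b_t,c_t)$ in uniformly random order. Starting from $S\cap O$, insert
\[
b_t,\ \dots,\ b_2,\ b_1,\ c_1,\ c_2,\ \dots,\ c_t
\]
in this order. We obtain a random chain with $X_{s-t}=S\cap O$, $X_s=S$ and $X_{s+t}=S\cup O$.

This chain is stable. For $k<s$, the sets $X_k$ and $X'_k$ depend only on the order of the $b_i$, which is uniform, so they have the same distribution. The same holds for $k>s$, using the order of the $c_i$. For $k=s$, the set $X'_s=S-b_1+c_1$ is a basis, so $f(X'_s)\le f(S)$ by local optimality.

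Apply Lemma~\ref{lem:chain} with $r=s$ to the two ends of the chain:
\begin{alignat*}{3}
0&\le f(S\cap O)&&\le f(S)-\lambda t\,(3s^2-3st+t^2-1)&&\le f(S)-\lambda t\,(s^2-1),\\
f(O)&\le f(S\cup O)&&\le f(S)+\lambda t\,(3s^2+3st+t^2-1)&&\le f(S)+\lambda t\,(7s^2-1).
\end{alignat*}
The last step in each line uses $t\le s$; for the first line, note that $3s^2-3st+t^2=s^2+(s-t)(2s-t)$. The first line gives $\lambda t\le f(S)/(s^2-1)$, and the second then gives
\[
f(O)\le\left(1+\frac{7s^2-1}{s^2-1}\right)f(S)=\left(8+\frac{6}{s^2-1}\right)f(S).\qedhere
\]
\end{proof}

The values $14.5$, $10.88$ and $10.22$ in \cite[Theorem 6.6]{BLY} come from the bound
\[
\frac{2x^2-2x-2}{x-2}=10+\frac{2(3-x)^2}{x-2},\qquad x=(1+1/s)^s.
\]
This exceeds $10$ for all $s\ge2$, so Theorem~\ref{thm:main} implies that theorem at every rank.

\section{Examples of Poor Local Optima}
\label{sec:examples}

This section is not needed for the results above. It shows that neither the uniform bound $10$ nor the limit $8$ in Theorem~\ref{thm:main} can be lowered. Since the initial basis is arbitrary, any local optimum is a possible output.

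\subsection{Rank Two}

\begin{proposition}
There is an instance of rank $2$ with a local optimum $S$ and a basis $O$ such that $f(S)=1$ and $f(O)=10$.
\end{proposition}

\begin{proof}
Let $S=\{b_1,b_2\}$, $O=\{c_1,c_2\}$ and $U=S\cup O$. A basis consists of one element of $\{b_1,c_1\}$ and one of $\{b_2,c_2\}$. Let $f$ be $0$ on sets of size at most one, $1$ on the three bases other than $O$, $10$ on sets containing $O$, and $4$ on all other sets. Then $f$ is monotone and $S$ is a local optimum. Inequality \eqref{eq:ws} is trivial for nested or disjoint sets, which leaves three cases.
\begin{itemize}
\item If $|X|=|Y|=2$, we need $2f(X)+2f(Y)\ge f(X\cup Y)$. The left side is at least $4$, which suffices unless $O\subseteq X\cup Y$. In that case the three pairs in $X\cup Y$ have values $1$, $4$ and $10$, so the left side is at least $10$.
\item If $|X|=2$ and $|Y|=3$, we need $3f(X)+2f(Y)\ge10$, and the left side is at least $11$.
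\item If $|X|=|Y|=3$, we need $3f(X)+3f(Y)\ge20+4f(X\cap Y)$. Equality holds when $X\cap Y$ is $S$ or $O$. Otherwise the left side is $42$ and the right side is at most $36$.\qedhere
\end{itemize}
\end{proof}

\subsection{Large Rank}

\begin{proposition}
There are instances on uniform matroids of rank $s$ with a local optimum $S$ and a basis $O$ such that $f(O)/f(S)\to8$ as $s\to\infty$.
\end{proposition}

\begin{proof}
Let $U$ be the union of disjoint sets $S$ and $O$, each of size $s\ge24^2$, and let $\varepsilon=1/\sqrt s$. Let $T\subseteq O$ contain each element independently with probability $\varepsilon$. Put $q(X)=|X|^3$ and $Q(X)=|X\cup S|^3$. Let $g(X)=Q(X)$ if $X$ meets $T$, and $g(X)=q(X)$ otherwise. Define
\[
f(X)=\E g(X)+w\,|X\cap S|,\qquad w=\varepsilon\bigl((s+1)^3-s^3\bigr).
\]
This function is normalized and monotone. For $b\in S$ and $c\in O$ we have $f(S-b+c)=s^3+ws=f(S)$, so $S$ is a local optimum of value $(1+o(1))s^3$. Since $T$ is nonempty with probability $1-o(1)$, we have $f(O)=(8-o(1))s^3$.

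It remains to verify \eqref{eq:ws} when $C=X\cap Y$ is nonempty. Let $A=X\setminus Y$ and $B=Y\setminus X$, and let $a,b,c$ be the sizes of $A,B,C$. For a set function $h$, write $h(A\mid C)=h(A\cup C)-h(C)$. Inequality \eqref{eq:ws} for $h$ says that
\[
J(h):=\Bigl(1+\frac bc\Bigr)h(A\mid C)+\Bigl(1+\frac ac\Bigr)h(B\mid C)-h(A\cup B\mid C)\ \ge\ 0.
\]
This holds for the linear term of $f$, so it suffices to prove $\E J(g)\ge0$. Expanding gives $cJ(q)=ab(a^2+b^2)\ge0$. Applying this to the sets $A\setminus S$, $B\setminus S$ and $C\cup S$, whose size ratios are at most $a/c$ and $b/c$, shows that $J(Q)\ge0$ too.

Let $D=Q-q\ge0$ and $\sigma=|S\setminus C|$, so that $D(C)\ge\sigma s^2$. Adding an element of $S$ to a set $Z\supseteq C$ does not increase $D$. Adding a new element of $O$ increases $D$ by $3|S\setminus Z|\,(|Z\cup S|+|Z|+1)\le12\sigma s$.

If $T$ meets $C$, then $J(g)=J(Q)\ge0$. So we condition on $T\cap C=\emptyset$.
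\begin{itemize}
\item If $T$ meets neither $A$ nor $B$, then $J(g)=J(q)\ge0$.
\item If $T$ meets both, then $J(g)=J(Q)+\bigl(1+\frac{a+b}{c}\bigr)D(C)\ge\sigma s^2$.
\item If $T$ meets only $A$, then $J(g)=J(q)+\bigl(1+\frac bc\bigr)D(X)-D(X\cup B)\ge-12\sigma s\,|B\cap O|$. The case where $T$ meets only $B$ is symmetric.
\end{itemize}
The set $T$ meets $A$ and $B$ independently, with probabilities $\pi_A$ and $\pi_B$, say. Considering the event $|T\cap B|=1$ shows that $\pi_B\ge\varepsilon|B\cap O|(1-\pi_B)$, and likewise for $A$. The conditional expectation of $J(g)$ is therefore at least $\pi_A\pi_B\,\sigma s\,(s-24/\varepsilon)\ge0$.
\end{proof}

\section{Conclusion and Open Problems}
\label{sec:conclusion}

Both approximation theorems of \cite{BLY} follow from one property: along a stable chain, the expected value of $f$ is concave in $k^3-k$. For local search this gives the exact worst-case ratio over all ranks, $10$, and the exact limit, $8$.

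We do not know the exact ratio of local search for a fixed rank $s\ge3$, or that of the greedy algorithm under a cardinality constraint. It would also be interesting to know whether a carefully chosen initial basis, or a non-oblivious local search, achieves a constant below $8$ for all matroids.

\end{document}
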